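\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\Id{\mathbb{I}_n}
\def\cS{\mathcal{S}}
\def\cD{\mathcal{D}}
\def\cI{\mathcal{I}}
\def\cK{\mathcal{K}}
\def\ccA{\mathscr{A}}
\def\ccC{\mathscr{C}}
\def\ccE{\mathscr{E}}
\def\ccW{\mathscr{W}}
\def\sfN{\mathsf{N}}
\def\tr{\operatorname{tr}}
\def\norm#1{\lVert#1\rVert}
\def\ip#1#2{\langle#1,#2\rangle}

\begin{document}

\title{The Exact Recovery Threshold of Best Subset Selection:\\ From Two Complexities to One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when best subset selection (BSS) recovers the support of an $s$-sparse linear model with an arbitrary fixed design. \citet{rtz} gave a sufficient condition on the identifiability margin $\tau_*$ in terms of two entropy integrals, and a different necessary condition. We locate the threshold itself, for each design and each signal. Let $\nu=\sqrt{n\tau_*}/\sigma$, and let $\ccW$ be the Gaussian width of a set obtained by inverting the competing models about the true mean. Under Gaussian noise, $\nu\ge\ccW-16$ is necessary for model consistency, and $\nu-\ccW-2\sqrt{2\log s}\to\infty$ is sufficient. We then close the remaining gap. Once $\nu^2$ is large and at least $(2+\delta)\log s$, the recovery probability passes from zero to one in a window of bounded width around a single critical value of $\nu$. Neither the constant $2$ nor the order of the window can be improved. A sub-Gaussian version of our sufficient condition implies the theorem of \citet{rtz}, with a smaller remainder and without their design assumption.
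\end{abstract}

\section{Introduction}

Identifying the relevant features is a basic task in sparse regression. We observe
\begin{equation}\label{eq:model}
y=X\beta+\varepsilon,
\end{equation}
where $X\in\R^{n\times p}$ is fixed, $\varepsilon$ is centered noise of level $\sigma$, and $\beta$ has support $\cS$ of known size $s$, with $1\le s<p$. The dimension $p$ may be far larger than $n$. Best subset selection (BSS) returns the $s$ features with the smallest residual sum of squares, and we ask when these are exactly $\cS$.

Early guarantees for general designs are due to \citet{wainwright} and \citet{shen}. \citet{guo} introduced the identifiability margin $\tau_*$ and showed that $n\tau_*\gtrsim\sigma^2\log p$ is sufficient. \citet{rtz} found that the geometry of the design can lower this requirement. Let $\ccE$ be the larger of their two complexities, those of the residualized signals and of the spurious projections. Their main theorem gives model consistency if
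\begin{equation}\label{eq:rtz}
\frac{n\tau_*}{\sigma^2}\gtrsim \ccE^2\log(ep)+\sqrt{\{\log(es)\vee\log\log(ep)\}\log(ep)},
\end{equation}
provided that the complexities of the spurious projections exceed $\{\log(ep)\}^{-1/2}$. Their necessary condition uses a larger margin, smaller complexities and further assumptions, so the two conditions do not meet.

Other recent work treats classes of problems or particular designs. \citet{gao} obtain the minimax sample complexity, up to constants, over a class of Gaussian designs. \citet{zhang} give separation conditions for a penalized criterion with unknown sparsity and heavier tails; these conditions count the competing models. Sharp constants are known in the sequence model \citep{butucea} and under independent design \citep{rtz22}. We know of no earlier result that gives the threshold of BSS for an arbitrary individual pair $(X,\beta)$. That is the aim of this paper.

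Our approach has several precedents. Grouping competitors by their overlap with $\cS$ comes from the analyses of \citet{guo} and \citet{rtz}. Gaussian widths locate phase transitions of convex programs \citep{almt}. \citet{tz} derive a threshold phenomenon for maximum likelihood decoding from Gaussian isoperimetry. Their decoding region is convex, whereas the recovery region of BSS is cut out by indefinite quadratic forms, and we will see that BSS can fail to have a sharp threshold. Our concentration proof follows the self-bounding method \citep{blm}.

Section~\ref{sec:bss} sets up the problem and Section~\ref{sec:complex} defines the complexities. Section~\ref{sec:main} contains the sufficient condition, examples, the necessary condition and the exact threshold. All proofs are in the supplementary sections.

\paragraph{Notation.} We write $\norm{\cdot}$ for the Euclidean norm and $g$ for a $\sfN(0,\Id)$ vector. The Gaussian width of $K\subset\R^n$ is $w(K)=\E\sup_{t\in K}\ip{t}{g}$. The constant $C$, which may change between occurrences, and the constants in $O(\cdot)$ and $\gtrsim$ are universal. \emph{Gaussian noise} means $\varepsilon\sim\sfN(0,\sigma^2\Id)$. \emph{Sub-Gaussian noise} means $\E e^{\ip{t}{\varepsilon}}\le e^{\sigma^2\norm{t}^2/2}$ for all $t\in\R^n$, and the coordinates may be dependent.

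\paragraph{Brief summary of main contributions.} Put $\nu=\sqrt{n\tau_*}/\sigma$.
\begin{enumerate}
\item \emph{One complexity, with leading constant one.} A single Gaussian width $\ccW$ appears in both the sufficient and the necessary condition (Theorems~\ref{thm:suff} and~\ref{thm:nec}). Under Gaussian noise, whenever $\log(es)=o(\ccW^2)$, the threshold is
\[
n\tau_*=(1+o(1))\,\sigma^2\ccW^2 .
\]
The sufficient condition implies the theorem of \citet{rtz} (Corollary~\ref{cor:rtz}). It can be weaker than \eqref{eq:rtz} by a factor of nearly $\log p$.
\item \emph{A zero--one law at every sparsity.} Above the floor $\nu\approx\sqrt{2\log s}$, the transition has bounded width and occurs at a critical value $\ccC$ determined by $(X,\beta)$ (Theorem~\ref{thm:sharp}). Below the floor there need not be a zero--one law (Proposition~\ref{prop:floor}).
\item \emph{A criterion with no floor.} We give a necessary and sufficient condition for recovery with a positive relative gap in the residual sum of squares, and the order of the error exponent (Corollary~\ref{cor:iff}).
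\end{enumerate}

\section{Best subset selection}\label{sec:bss}

For $\cD\subset[p]$, let $V_\cD$ be the span of the columns $X_j$, $j\in\cD$. Let $P_\cD$ be the orthogonal projection onto $V_\cD$, and $R_\cD=\norm{(\Id-P_\cD)y}^2$. The competitors of $\cS$ form the set $\ccA=\{\cD:|\cD|=s,\ \cD\ne\cS\}$. With $\mu=X\beta$, define
\[
r_\cD=(\Id-P_\cD)\mu,\qquad m_\cD=\norm{r_\cD}^2,\qquad k_\cD=|\cS\setminus\cD|.
\]
The vector $r_\cD$ is the residualized signal. As in \citet{rtz}, we suppose that any $s$ columns are linearly independent and that $m_\cD>0$ for all $\cD\in\ccA$. We make no other assumption on the design.

When the noise equals $\xi$, the difference $R_\cD-R_\cS$ is
\begin{equation}\label{eq:Z}
Z_\cD(\xi)=(\mu+\xi)^\top(P_\cS-P_\cD)(\mu+\xi)=m_\cD+2\ip{r_\cD}{\xi}+\xi^\top(P_\cS-P_\cD)\xi .
\end{equation}
Define the \emph{relative gap}
\[
G(\xi)=\min\Big\{1,\ \min_{\cD\in\ccA}Z_\cD(\xi)/m_\cD\Big\},\qquad G=G(\varepsilon).
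\]
If $G>0$, then $\cS$ is the unique best subset. If $G<0$, then $\cS$ is not a best subset. BSS is \emph{consistent} along a sequence of problems if $\pr(G>0)\to1$.

\section{Identifiability margin and complexities}\label{sec:complex}

\subsection{Identifiability margin}

The margin of \citet{guo} and the associated signal-to-noise ratio are
\[
\tau_*=\min_{\cD\in\ccA}\frac{m_\cD}{nk_\cD},\qquad \nu=\frac{\sqrt{n\tau_*}}{\sigma}.
\]
For $0\le\eta<1$, the event $G>\eta$ implies
\begin{equation}\label{eq:conclusion}
\{\cD:|\cD|=s,\ R_\cD\le R_\cS+n\eta\tau_*\}=\{\cS\},
\end{equation}
which is the conclusion obtained by \citet{guo} and \citet{rtz}.

\subsection{Width of the inverted competitors}

Invert the competing subspaces about $\mu$, and discard the component in the true subspace:
\[
\cK=\Big\{2\sqrt{n\tau_*}\,\frac{(\Id-P_\cS)(v-\mu)}{\norm{v-\mu}^2}:\ v\in\bigcup_{\cD\in\ccA}V_\cD\Big\},\qquad \ccW=w(\cK).
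\]
The set $\cK$ lies in the ball of radius $2$, and its closure contains $0$. It does not depend on $\sigma$ or on the scale of $\beta$. Inversion sends distant competitors close to the origin, so each competitor is weighted by its own margin rather than by the worst one.

The next lemma links $\cK$ to BSS. For $\xi\in\R^n$ and $\cD\in\ccA$, put $z=(\Id-P_\cS)\xi$ and
\[
a_\cD=-\frac{\ip{r_\cD}{z}}{m_\cD},\quad b_\cD=\frac{\norm{P_\cD z}}{\sqrt{m_\cD}},\quad
T_\cD(\xi)=a_\cD+\sqrt{a_\cD^2+b_\cD^2},\quad
\kappa_\cD(\xi)=\frac{\norm{(P_\cS-P_{\cS\cap\cD})\xi}}{\sqrt{m_\cD}} .
\]

\begin{lemma}\label{lem:geom}
For every $\xi\in\R^n$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\sup_{t\in\cK}\ip{t}{\xi}=\sqrt{n\tau_*}\,\max_{\cD\in\ccA}T_\cD$.
\item If $T_\cD+2\kappa_\cD<1$, then $Z_\cD/m_\cD\ge1-T_\cD-2\kappa_\cD$.
\item If $T_\cD>(1+\kappa_\cD)^2$, then $Z_\cD<0$.
\end{enumerate}
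\end{lemma}

The term $a_\cD$ comes from the residualized signal and $b_\cD$ from the spurious projection. Thus $\ccW$ combines the two effects identified by \citet{rtz} before the maximum is taken.

We recall their complexities. For $\cI\subsetneq\cS$, let $\cD$ range over the members of $\ccA$ with $\cD\cap\cS=\cI$. Let $\mathcal T_\cI=\{r_\cD/\norm{r_\cD}\}$ carry the Euclidean norm, and $\mathcal G_\cI=\{P_\cD-P_\cI\}$ the operator norm. For either set $\mathcal U$, with covering numbers $\mathcal N(\mathcal U,t)$, put
\[
\ccE_{\mathcal U}=(\log|\mathcal U|)^{-1/2}\int_0^\infty\sqrt{\log\mathcal N(\mathcal U,t)}\,dt,
\]
read as $0$ for a singleton. The quantity $\ccE$ in \eqref{eq:rtz} is the largest of these numbers.

\begin{proposition}\label{prop:compare}
For every $(X,\beta)$, we have $\ccW\le C\{\ccE\sqrt{\log p}+\sqrt{\log(es)}\}$.
\end{proposition}

\subsection{The critical value}

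The width $\ccW$ ignores the noise inside $V_\cS$, which matters for large $s$. To include it, let
\[
\Psi(\sigma)=\E\,G(\sigma g).
\]
This function is continuous and $\Psi(0)=1$. By dominated convergence,
\[
\lim_{\sigma\to\infty}\Psi(\sigma)/\sigma^2=\E\min\Big\{0,\ \min_{\cD\in\ccA}g^\top(P_\cS-P_\cD)g/m_\cD\Big\}.
\]
The limit is negative, since $P_\cS-P_\cD$ is nonzero and has trace zero. So $\Psi$ has a smallest zero $\sigma_c>0$, and we define
\[
\ccC=\sqrt{n\tau_*}/\sigma_c .
\]
Like $\ccW$, this number depends only on $X$ and the direction of $\beta$.

\section{Theoretical properties of BSS}\label{sec:main}

\subsection{Model selection consistency under known sparsity}

\begin{theorem}[Sufficiency]\label{thm:suff}
Let $0\le\eta<1$ and $u\ge0$.
\begin{enumerate}[label=(\alph*)]
\item Under Gaussian noise, if
\[
(1-\eta)\,\nu>\ccW+2\sqrt{2\log s}+2+4u,
\]
then $\pr(G>\eta)\ge1-3e^{-u^2/2}$.
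\item Under sub-Gaussian noise, if $(1-\eta)\nu\ge C\{\ccW+\sqrt{\log(es)}+u\}$, then $\pr(G>\eta)\ge1-6e^{-u^2/2}$.
\end{enumerate}
\end{theorem}

Part (b) with $u=\sqrt{2\log(6/\delta)}$ and Proposition~\ref{prop:compare} give the following.

\begin{corollary}\label{cor:rtz}
Under sub-Gaussian noise, for $\delta\in(0,1)$, \eqref{eq:conclusion} holds with probability at least $1-\delta$ whenever
\[
\frac{n\tau_*}{\sigma^2}\ge\frac{C}{(1-\eta)^2}\big\{\ccE^2\log p+\log(es)+\log(1/\delta)\big\}.
\]
\end{corollary}

Take $\delta=1/\{s\vee\log(ep)\}$. The last two terms are then of order $\log(es)\vee\log\log(ep)$, whereas the remainder in \eqref{eq:rtz} is the geometric mean of this quantity and $\log(ep)$. So Corollary~\ref{cor:rtz} contains Theorem~1 of \citet{rtz}. It needs neither their lower bound on the complexities nor independent noise.

\subsection{Illustrative examples}

We consider the block designs of \citet{rtz}, with the sample covariance set equal to its population value. Let $e_0,\dots,e_p$ be orthonormal, $\cS=[s]$ and $p\ge2s$. For $c\ge0$ and $c^2\le\rho<1$, let
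\[
X_j=\sqrt n\,e_j\quad(j\le s),\qquad X_j=\sqrt n\big(c\,e_1+\sqrt{\rho-c^2}\,e_0+\sqrt{1-\rho}\,e_j\big)\quad(j>s).
\]

\begin{lemma}\label{lem:ex}
For this design the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $s=1$, then $\tau_*=(1-c^2)\beta_1^2$ and $\ccW=\sqrt{2\frac{1+c}{1-c}(1-\rho)\log p}+O(1)$.
\item If $c=0$, $s\ge2$ and the two smallest nonzero $|\beta_j|$ are equal, then $\ccW=\sqrt{2\log p}+O(1)$.
\item If $c=0$, $s=2$ and $\beta_2^2\ge\beta_1^2\log p$, then $\ccW=\sqrt{2(1-\rho)\log p}+O(1)$, while $\ccE\gtrsim1$.
\end{enumerate}
\end{lemma}

\citet{rtz} observed that correlation among spurious features helps BSS. Part (a) gives the exact factor $1-\rho$. Part (b) shows that this first-order gain disappears when the two weakest signals tie, because a pair of spurious features can cancel their common component.

In part (c), take $1-\rho=L/\log p$, with $L\to\infty$ arbitrarily slowly. Condition \eqref{eq:rtz} requires $\nu^2\gtrsim\log p$. Theorem~\ref{thm:suff} requires only $\nu^2\ge(2+\delta)L$, and the next theorem shows that $2L$ is the true threshold.

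\subsection{Necessary condition}

The converse uses the same margin and the same complexity as Theorem~\ref{thm:suff}.

\begin{theorem}[Necessity]\label{thm:nec}
Under Gaussian noise the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $u\ge0$ and $1+u\le\nu<\ccW-3-5u$, then $\pr(G<0)\ge1-2e^{-u^2/2}$.
\item If $\nu<\ccW-16$, then $\pr(G<0)\ge1/500$.
\end{enumerate}
\end{theorem}

In particular, suppose that $\log(es)=o(\ccW^2)$ and fix $\delta>0$. Then BSS is consistent if $n\tau_*\ge(1+\delta)\sigma^2\ccW^2$, and it is not consistent if $n\tau_*\le(1-\delta)\sigma^2\ccW^2$.

\subsection{The exact threshold at every sparsity}

Theorems~\ref{thm:suff} and~\ref{thm:nec} leave a gap of order $\sqrt{\log(es)}$, and the threshold can lie well inside it. For an orthogonal design with equal signals and $p\ge2s$, we have $\ccW=\sqrt{2\log p}+O(1)$, while the transition occurs at $\sqrt{2\log p}+\sqrt{2\log s}+O(1)$; compare \citet{butucea}. Our main result locates the transition for every design.

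\begin{theorem}[Exact threshold]\label{thm:sharp}
Let the noise be Gaussian and put $\ell_s=\sqrt{2\log s}+5$. Suppose that $\nu>\ell_s$, and let $\theta=(1-\ell_s/\nu)^2$.
\begin{enumerate}[label=(\alph*)]
\item If $\nu>\ccC$, then $\displaystyle\pr(G\le0)\le\exp\Big\{-\frac{\theta^2(\nu-\ccC)^2}{400}\Big\}$.
\item If $\nu<\ccC$, then $\displaystyle\pr(G\ge0)\le\exp\Big\{-\frac{\theta^2(\ccC-\nu)^2}{400}\cdot\frac{\nu}{\ccC}\Big\}$.
\end{enumerate}
Moreover, $|\ccC-\ccW|\le2\sqrt{2\log s}+C$ for every $(X,\beta)$.
\end{theorem}

Consider any sequence of problems with $\nu\to\infty$ and $\nu^2\ge(2+\delta)\log s$ for a fixed $\delta>0$. Then $\theta$ stays away from zero, so
\[
\pr(\text{BSS recovers }\cS)\longrightarrow
\begin{cases}1&\text{if }\nu-\ccC\to+\infty,\\ 0&\text{if }\nu-\ccC\to-\infty.\end{cases}
\]
Condition \eqref{eq:rtz} already requires $\nu^2$ to exceed a large multiple of $\log(es)$, so the floor excludes none of its range.

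The order of the window is optimal. For $s=1$ and an orthogonal design, the recovery probability is $\pr(|\nu+g_1|>\max_{2\le j\le p}|g_j|)$. At $\nu=\sqrt{2\log p}+t$ it tends to $\pr(g_1\le t)$. The constant in the floor is optimal as well.

\begin{proposition}\label{prop:floor}
For every $c\in(0,2)$ there is a sequence of pairs $(X,\beta)$ with $s\to\infty$ and $n\tau_*/\log s\to c$ that has the following property. Under Gaussian noise of any fixed level $\sigma\ge1$, the probability $\pr(G>0)$ converges to a limit in $(0,1)$.
\end{proposition}

Theorem~\ref{thm:sharp} has two ingredients: $G$ concentrates around $\Psi$, and above the floor $\Psi$ crosses zero at a definite rate. The first holds with no floor. Put
\[
t_\cD=\tr\{P_\cS(\Id-P_\cD)\}=\tfrac12\norm{P_\cS-P_\cD}_F^2\le k_\cD,
\]
and define the smallest pairwise signal-to-noise ratio
\[
\Lambda=\min_{\cD\in\ccA}\frac{\{\E Z_\cD(\sigma g)\}^2}{\operatorname{var}Z_\cD(\sigma g)}=\min_{\cD\in\ccA}\frac{m_\cD^2}{4\sigma^2(m_\cD+\sigma^2t_\cD)}\ \ge\ \frac{\nu^2}{4(1+\nu^{-2})}.
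\]

\begin{theorem}[Concentration of the gap]\label{thm:conc}
Under Gaussian noise, with $\Psi=\Psi(\sigma)$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For $u>0$ and either sign, $\displaystyle\pr\{\pm(G-\Psi)\ge u\}\le\exp\Big\{-\frac{\Lambda u^2}{20(2-\Psi)+10u}\Big\}$.
\item $\pr(G<0)\ge\frac1{20}\pr(g_1>2\sqrt\Lambda+3)$.
\end{enumerate}
\end{theorem}

The number of competitors does not appear in these bounds.

\begin{corollary}\label{cor:iff}
Along any sequence of problems with Gaussian noise, $\pr(G>\eta)\to1$ for some fixed $\eta>0$ if and only if $\Lambda\to\infty$ and $\liminf\Psi(\sigma)>0$. In that case $-\Lambda^{-1}\log\pr(G\le0)$ is eventually bounded away from $0$ and $\infty$.
\end{corollary}

\section{Conclusion}

Under Gaussian noise, one Gaussian width determines the margin that BSS needs, up to an additive term of order $\sqrt{\log(es)}$ in $\nu$. Above the floor $\nu^2\approx2\log s$, the critical value $\ccC$ determines it up to an additive constant. Below the floor, Corollary~\ref{cor:iff} characterizes recovery with a positive relative gap, but we do not characterize consistency when that gap vanishes. Sharp constants for non-Gaussian noise, for unknown sparsity and for generalized linear models are not treated here.

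\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary sections}

\section{Proofs of the main results}

The standard inequalities used below are stated in Section~\ref{sec:tech}.

\subsection{Proof of Lemma~\ref{lem:geom}}

Fix $\cD$ and drop it from the subscripts of $r,m,a,b,T,\kappa,Z$.

(a) As $v$ ranges over $V_\cD$, we have $v-\mu=h-r$, where $h$ ranges over $V_\cD$ and is orthogonal to $r$. Write $\norm{h}=\sqrt m\tan(\phi/2)$ with $\phi\in[0,\pi)$, and optimize over the direction of $h$. This gives
\[
\sup_{h\in V_\cD}\frac{2\ip{z}{h-r}}{\norm{h}^2+m}=\sup_{\phi\in[0,\pi)}\{b\sin\phi+a(1+\cos\phi)\}=T.
\]

For (b) and (c), let $x=(P_\cS-P_{\cS\cap\cD})\xi$, $x_1=(\Id-P_\cD)x$, $x_2=P_\cD x$ and $\kappa_i=\norm{x_i}/\sqrt m$. Then $\kappa_1^2+\kappa_2^2=\kappa^2$, so
\begin{equation}\label{eq:kappa}
\kappa_2^2\le2\kappa(\kappa-\kappa_1).
\end{equation}
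We have $R_\cS=\norm{z}^2$ and $R_\cD=\norm{r+x_1+(\Id-P_\cD)z}^2$. Since $x\perp z$, we also have $\ip{x_1}{z}=-\ip{x_2}{P_\cD z}$. Therefore
\begin{equation}\label{eq:expand}
\frac Zm=\frac{\norm{r+x_1}^2}{m}-2a-\frac{2\ip{x_2}{P_\cD z}}{m}-b^2 .
\end{equation}
Note that $T\ge0$ is the larger root of $t^2-2at-b^2$.

(b) Take $t\in(T,1-2\kappa)$. Then $2a\le t-b^2/t$ and $1/t-1\ge1-t$. By \eqref{eq:expand},
\[
\frac Zm\ge1-2\kappa_1-t-2\kappa_2b+(1-t)b^2\ge1-t-2\kappa_1-\frac{\kappa_2^2}{1-t}.
\]
Since $1-t>2\kappa$, \eqref{eq:kappa} bounds the last fraction by $\kappa-\kappa_1$. Hence $Z/m\ge1-t-2\kappa$. Let $t\downarrow T$.

(c) Here $2a=T-b^2/T$ and $T-1>2\kappa$. By \eqref{eq:expand} and \eqref{eq:kappa},
\begin{align*}
\frac Zm&\le(1+\kappa_1)^2-T+2\kappa_2b-(1-1/T)b^2\\
&\le(1+\kappa_1)^2-T+\kappa_2^2+\frac{\kappa_2^2}{T-1}\le(1+\kappa)^2-T<0.\tag*{$\square$}
\end{align*}

\subsection{Proof of Proposition~\ref{prop:compare}}

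Let $z=(\Id-P_\cS)g$. Fix $\cI\subsetneq\cS$, put $k=s-|\cI|$, and define
\[
Y_\cI=2\max_{v\in\mathcal T_\cI}|\ip{v}{z}|+\max_{\Pi\in\mathcal G_\cI}\norm{\Pi z}.
\]
Suppose $\cD\cap\cS=\cI$. Since $T_\cD\le2|a_\cD|+b_\cD$, $m_\cD\ge kn\tau_*$ and $P_\cI z=0$, we have $\sqrt{n\tau_*}\,T_\cD(g)\le Y_\cI/\sqrt k$.

Both $\mathcal T_\cI$ and $\mathcal G_\cI$ have at most $p^k$ elements, so their entropy integrals are at most $\ccE\sqrt{k\log p}$. By Dudley's inequality, the first maximum in $Y_\cI$ has mean at most $1+C\ccE\sqrt{k\log p}$.

For the second maximum, take minimal $2^{-j}$-nets $N_j\subset\mathcal G_\cI$, $j\ge0$. The net $N_0$ is a single projection $\Pi_0$, because $\mathcal G_\cI$ has diameter at most one, and $\E\norm{\Pi_0z}\le\sqrt k$. Write each $\Pi-\Pi_0$ as the sum of the differences between its nearest points in consecutive nets. At level $j$ there are at most $|N_j|^2$ differences $B$. Each has rank at most $2k$ and operator norm at most $3\cdot2^{-j}$. By Lemma~\ref{lem:known}(a),
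\[
\E\max_B\norm{Bz}\le3\cdot2^{-j}\big(\sqrt{2k}+2\sqrt{\log|N_j|}\big).
\]
Summing over $j$ gives $\E Y_\cI\le C\sqrt k\,(1+\ccE\sqrt{\log p})$.

Finally, $Y_\cI$ is a $3$-Lipschitz function of $g$. Lemmas~\ref{lem:geom}(a), \ref{lem:known}(a) and~\ref{lem:union} give
\[
\ccW\le C(1+\ccE\sqrt{\log p})+3(\sqrt{2\log s}+2).\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:suff}}

Define
\[
U=\max_{\cI\subsetneq\cS}\frac{\norm{(P_\cS-P_\cI)\varepsilon}}{\sigma\sqrt{s-|\cI|}}.
\]
Then $\kappa_\cD(\varepsilon)\le U/\nu$ for every $\cD$. Also $\nu\max_\cD T_\cD(\varepsilon)=\sup_{t\in\cK}\ip{t}{\varepsilon}/\sigma$ by Lemma~\ref{lem:geom}(a).

(a) The projection $P_\cS-P_\cI$ has rank $s-|\cI|$. So Lemmas~\ref{lem:known}(a) and~\ref{lem:union} give
\begin{equation}\label{eq:U}
\pr(U>1+\sqrt{2\log s}+u)\le(e-1)e^{-u^2/2},\qquad \E U\le\sqrt{2\log s}+3.
\end{equation}
The support function of $\cK$ is $2$-Lipschitz, so $\nu\max_\cD T_\cD\le\ccW+2u$ with probability at least $1-e^{-u^2/2}$. Hence, with probability at least $1-3e^{-u^2/2}$, every $\cD$ satisfies
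\[
T_\cD+2\kappa_\cD\le(\ccW+2\sqrt{2\log s}+2+4u)/\nu<1-\eta.
\]
Lemma~\ref{lem:geom}(b) gives $G>\eta$.

(b) Apply Lemma~\ref{lem:known}(c) to $\cK$. Apply it also to the unit ball of the range of each $P_\cS-P_\cI$, whose width is at most $\sqrt{s-|\cI|}$, and combine these bounds by Lemma~\ref{lem:union}. Outside an event of probability $\{2+2(e-1)\}e^{-u^2/2}\le6e^{-u^2/2}$,
\[
\nu\max_\cD T_\cD\le C(\ccW+2u),\qquad U\le C(1+\sqrt{2\log s}+u).
\]
Conclude as in (a). \qed

\subsection{Proof of Lemma~\ref{lem:ex}}

Write $g_j=\ip{g}{e_j}$ and $z=(\Id-P_\cS)g$. Both $\E\max_{j>s}g_j$ and $\E\max_{j>s}|g_j|$ equal $\sqrt{2\log p}+O(1)$.

(a) By symmetry take $\beta_1>0$. For $\cD=\{j\}$ we have $r_\cD=\beta_1(X_1-cX_j)$ and $m_\cD=n\beta_1^2(1-c^2)$. Put
\[
\zeta_j=\big(\sqrt{\rho-c^2}\,g_0+\sqrt{1-\rho}\,g_j\big)/\sqrt{1-c^2}.
\]
Then $\sqrt{m_\cD}\,a_\cD=c\zeta_j$ and $\sqrt{m_\cD}\,b_\cD=\sqrt{1-c^2}\,|\zeta_j|$, so $\ccW=\E\max_j(c\zeta_j+|\zeta_j|)$. This lies between $(1+c)\E\max_j\zeta_j$ and $(1+c)\E\max_j|\zeta_j|$. Both coefficients in $\zeta_j$ are at most one, and the claim follows.

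When $c=0$, we have $r_\cD=\sqrt n\sum_{j\in\cS\setminus\cD}\beta_je_j\in V_\cS$. Hence $a_\cD=0$, $\tau_*=\min_{j\in\cS}\beta_j^2$, and
\[
\ccW=\E\max_\cD\sqrt{n\tau_*/m_\cD}\,\norm{P_\cD z},\qquad \norm{P_\cD z}\le|g_0|+\sqrt{k_\cD}\max_{j>s}|g_j|.
\]

(b) The upper bound follows from this display. For the lower bound, replace the two weakest true features by the indices $j,j'>s$ of the largest and smallest $g_j$. Then $m_\cD=2n\tau_*$ and $e_j-e_{j'}\in V_\cD$, so this competitor contributes at least $(g_j-g_{j'})/2$.

(c) Competitors that omit feature $2$ have $n\tau_*/m_\cD\le1/\log p$, so together they contribute $O(1)$. The others contribute $\max_{j>2}|\sqrt\rho\,g_0+\sqrt{1-\rho}\,g_j|$, which gives the formula for $\ccW$. Now let $\cD=\{j,j'\}$ and $\cD'$ be pairs of spurious features with $j'\notin\cD'$. Testing on $e_j-e_{j'}$ shows that $P_\cD-P_{\cD'}$ has operator norm at least $1/\sqrt2$. Thus $\mathcal G_\varnothing$ is $1/\sqrt2$-separated and $\ccE\gtrsim1$. (Here $p\ge5$, so that $\mathcal G_\varnothing$ is not a singleton; the assertion about $\ccE$ is understood for such $p$.) \qed

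\subsection{Proof of Theorem~\ref{thm:nec}}

(a) Let $\widehat\cD$ maximize $T_\cD(\varepsilon)$, with ties broken by a fixed rule. By Lemma~\ref{lem:known}(a), $\nu T_{\widehat\cD}\ge\ccW-2u$ with probability at least $1-e^{-u^2/2}$.

The set $\widehat\cD$ is a function of $(\Id-P_\cS)\varepsilon$, so it is independent of $P_\cS\varepsilon$. Condition on it and put $k=k_{\widehat\cD}$. With probability at least $1-e^{-u^2/2}$,
\[
\kappa_{\widehat\cD}\le\frac{\sqrt k+u}{\nu\sqrt k}\le\frac{1+u}{\nu}\le1.
\]
On both events,
\[
\nu(1+\kappa_{\widehat\cD})^2\le\nu+3(1+u)<\ccW-2u\le\nu T_{\widehat\cD}.
\]
Lemma~\ref{lem:geom}(c) gives $G<0$.

(b) If $\nu\ge3$, apply (a) with $u=2$. Otherwise let $\sigma_0=\sqrt{n\tau_*}/3<\sigma$. Write $\varepsilon=\varepsilon_0+\varepsilon_1$, with independent isotropic Gaussian summands of variances $\sigma_0^2$ and $\sigma^2-\sigma_0^2$. Since $\ccW>16$, part (a) applies at level $\sigma_0$ with $u=2$. So with probability at least $1-2e^{-2}>0.72$, some $\cD$ has $Z_\cD(\varepsilon_0)<0$.

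Condition on such an $\varepsilon_0$ and fix $\cD$. The difference $Z_\cD(\varepsilon_0+\varepsilon_1)-Z_\cD(\varepsilon_0)$ is a quadratic polynomial in $\varepsilon_1$. It is centered because $\tr(P_\cS-P_\cD)=0$. By Lemma~\ref{lem:known}(d) it is nonpositive with probability at least $1/324$. Finally, $0.72/324>1/500$. \qed

\subsection{A dilation identity}

Both ingredients of Theorem~\ref{thm:sharp} come from one coupling of the noise levels $\sigma$ and $q\sigma$. Let $g'$ be an independent copy of $g$, and let $\E'$ denote expectation over $g'$ alone. For $q>1$ define
\[
g^{(q)}=(\Id-P_\cS)g+q^{-1}P_\cS g+\sqrt{1-q^{-2}}\,P_\cS g',
\]
which is again standard Gaussian. With $y=\mu+\sigma g$, put
\[
A_\cD=\norm{(\Id-P_\cD)P_\cS y}^2,\qquad B_\cD=\norm{P_\cD(\Id-P_\cS)y}^2 .
\]

\begin{lemma}\label{lem:dilate}
We have $\norm{(P_\cS-P_\cD)y}^2=A_\cD+B_\cD$ and
\begin{equation}\label{eq:dilate}
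\E'Z_\cD(q\sigma g^{(q)})=qZ_\cD(\sigma g)-(q-1)(A_\cD+qB_\cD)+(q^2-1)\sigma^2t_\cD .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q=P_\cS-P_\cD$, $v=P_\cS y$ and $z=y-v$. Then $Qy=(\Id-P_\cD)v-P_\cD z$, and the two terms are orthogonal. This proves the first claim.

Next, $v^\top Qv=A_\cD$ and $z^\top Qz=-B_\cD$, so $Z_\cD(\sigma g)=A_\cD+2v^\top Qz-B_\cD$. Also
\[
\mu+q\sigma g^{(q)}=v+qz+\sigma\sqrt{q^2-1}\,P_\cS g'
\]
and $\tr(P_\cS Q)=t_\cD$. Hence
\[
\E'Z_\cD(q\sigma g^{(q)})=A_\cD+2q\,v^\top Qz-q^2B_\cD+(q^2-1)\sigma^2t_\cD.
\]
Eliminating $v^\top Qz$ gives \eqref{eq:dilate}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conc} and Corollary~\ref{cor:iff}}

\paragraph{Gradient bound.} Let $F_\cD(g)=1-Z_\cD(\sigma g)/m_\cD$ and $F=\max\{0,\max_\cD F_\cD\}$, so that $F(g)=1-G(\sigma g)$. Comparing linear and quadratic parts in \eqref{eq:Z} shows that, for every $h\in\R^n$,
\[
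1-Z_\cD(2\sigma h)/m_\cD=3F_\cD(h)+F_\cD(-h).
\]
Put $H(g)=\E'\{\frac34F(g^{(2)})+\frac14F(-g^{(2)})\}\ge0$. Then \eqref{eq:dilate} with $q=2$ gives
\[
\frac{A_\cD+2B_\cD}{m_\cD}\le1+\frac{3\sigma^2t_\cD}{m_\cD}-2F_\cD(g)+4H(g).
\]
The function $F$ is a maximum of finitely many polynomials. Almost everywhere, its gradient is either zero or equal to $\nabla F_\cD$ for some $\cD$ with $F_\cD(g)=F(g)\ge0$. Lemma~\ref{lem:dilate} gives $\norm{\nabla F_\cD}^2=4\sigma^2(A_\cD+B_\cD)/m_\cD^2$. Therefore, almost everywhere,
\begin{equation}\label{eq:grad}
\norm{\nabla F}^2\le\max_\cD\Big\{\frac{4\sigma^2(m_\cD+3\sigma^2t_\cD)}{m_\cD^2}+\frac{16\sigma^2}{m_\cD}H\Big\}\le\frac{4(1+H)}{\Lambda}.
\end{equation}

\paragraph{Part (a).} Let $\varphi(\lambda)=\log\E e^{\lambda(F-\E F)}$, $b=5/\Lambda$ and $v=b(1+\E F)=b(2-\Psi)$. Fix $0\le\lambda<1/b$. The quadratic part of each $\lambda F_\cD$ is at most $\lambda\norm{g}^2/(4\Lambda)\le\norm{g}^2/20$, so $\varphi(\lambda)<\infty$.

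The variable $H$ is a conditional average of variables distributed as $F$. By Jensen's inequality, $\E e^{tH}\le\E e^{tF}$ for $t\ge0$. Lemma~\ref{lem:known}(b), the bound \eqref{eq:grad} and $\pi^2/2<5$ give
\[
\varphi(\pm\lambda)\le\log\E e^{b\lambda^2(1+H)}\le v\lambda^2+\varphi(b\lambda^2)\le v\lambda^2+b\lambda\,\varphi(\lambda).
\]
The last step uses convexity of $\varphi$ and $\varphi(0)=0$. Solving first for the plus sign and then substituting gives
\[
\varphi(\pm\lambda)\le\frac{v\lambda^2}{1-b\lambda}.
\]
Markov's inequality with $\lambda=u/(2v+bu)$ bounds either tail by $\exp\{-u^2/(4v+2bu)\}$, as claimed.

\paragraph{Part (b).} Take $\cD$ attaining $\Lambda$. Write $m=m_\cD$ and $\omega^2=4\sigma^2(m+\sigma^2t_\cD)$, so that $\sqrt\Lambda=m/\omega$.

Since $V_\cS$ and $V_\cD$ have equal dimension, the nonzero eigenvalues of $P_\cS-P_\cD$ come in pairs $\pm\lambda_i$. The $\lambda_i$ are the nonzero sines of the principal angles, and $\sum_i\lambda_i^2=t_\cD$. The vector $r_\cD=(P_\cS-P_\cD)\mu$ lies in the span of the corresponding eigenvectors. Rotate each pair of eigenvectors by $45^\circ$ and put $L=\operatorname{diag}(\lambda_i)$. Then
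\[
Z_\cD(\sigma g)=m+2\sigma\ip{\alpha}{\zeta}+2\sigma\ip{\alpha'+\sigma L\zeta}{\zeta'},
\]
where $\zeta,\zeta'$ are independent standard Gaussian vectors and $\norm{\alpha}^2+\norm{\alpha'}^2=m$. By symmetry we may assume $\norm{\alpha'}^2\ge m/2$.

Let $Y=\norm{\alpha'+\sigma L\zeta}^2$, so that $\E Y\ge\omega^2/(8\sigma^2)$. Any real Gaussian variable $N$, centered or not, has $\E N^4\le3(\E N^2)^2$. Minkowski's inequality therefore gives $\E Y^2\le3(\E Y)^2$. By the Paley--Zygmund inequality,
\[
\pr(2\sigma\sqrt Y\ge\omega/2)\ge\pr(Y\ge\E Y/2)\ge1/12.
\]
The variance of $2\sigma\ip{\alpha}{\zeta}$ is at most $\omega^2/2$, so it exceeds $3\omega/2$ with probability less than $0.02$. Thus, with probability at least $1/20$ over $\zeta$, the conditional law of $Z_\cD$ is Gaussian with mean at most $m+3\omega/2$ and standard deviation at least $\omega/2$. Such a variable is negative with probability at least $\pr(g_1>2\sqrt\Lambda+3)$.

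\paragraph{The corollary.} Suppose that $\Lambda\to\infty$ and that eventually $\Psi\ge2\eta>0$. Part (a) gives $\pr(G\le\eta)\le e^{-\Lambda\eta^2/40}$. Together with part (b), this also gives the order of the exponent.

Conversely, suppose that $\pr(G>\eta)\to1$. Part (b) forces $\Lambda\to\infty$. If $\Psi\le\eta/2$ along a subsequence, apply part (a) with $u=\eta-\Psi\ge\eta/2$. It gives $\pr(G\ge\eta)\le\exp\{-\Lambda u^2/(40+30u)\}\to0$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\paragraph{Rate of crossing.} For $x>0$ let $\psi(x)=x\Psi(\sqrt{n\tau_*}/x)$. Then $\psi(\ccC)=0$ and $\psi\ge0$ on $[\ccC,\infty)$. We claim that
\begin{equation}\label{eq:cross}
\psi(x)-\psi(x')\ge(x-x')(1-\ell_s/x)^2\qquad\text{if } x\ge\ell_s\text{ and } x/3\le x'<x .
\end{equation}
To prove this, work at the noise level $\sigma=\sqrt{n\tau_*}/x$ and let $q=x/x'\in(1,3]$. We have
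\[
(\Id-P_\cD)P_\cS y=r_\cD+(\Id-P_\cD)(P_\cS-P_{\cS\cap\cD})\sigma g .
\]
Hence $A_\cD/m_\cD\ge(1-U/x)_+^2$, with $U$ as in \eqref{eq:U}. Also $\sigma^2t_\cD/m_\cD\le x^{-2}$. If $G(\sigma g)<1$, apply \eqref{eq:dilate} to a competitor attaining $G(\sigma g)$, which depends on $g$ only. This gives
\[
\E'G(q\sigma g^{(q)})\le qG(\sigma g)-(q-1)(1-U/x)_+^2+(q^2-1)x^{-2}.
\]
The inequality also holds if $G(\sigma g)=1$, since its right side is then at least one.

Take expectations and use Jensen's inequality, $\E U\le\ell_s-2$ and $q+1\le4$:
\[
\Psi(q\sigma)\le q\Psi(\sigma)-(q-1)\frac{(x-\ell_s+2)^2-4}{x^2}\le q\Psi(\sigma)-(q-1)(1-\ell_s/x)^2 .
\]
Multiplying by $x'$ proves \eqref{eq:cross}.

We return to the actual noise level, so that $\Psi=\psi(\nu)/\nu$. Since $\nu>5$, we have $\Lambda\ge\nu^2/4.16$.

\paragraph{Part (a).} Apply \eqref{eq:cross} with $x=\nu$ and $x'=\max(\ccC,\nu/3)$. Here $\psi(x')\ge0$ and $\nu-x'\ge\frac23(\nu-\ccC)$. Hence $\Psi\ge\frac23\theta(\nu-\ccC)/\nu$. Theorem~\ref{thm:conc}(a) with $u=\Psi$ gives
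\[
\pr(G\le0)\le e^{-\Lambda\Psi^2/40}\le e^{-\theta^2(\nu-\ccC)^2/400}.
\]

\paragraph{Part (b).} Split $[\nu,\ccC]$ into intervals whose endpoints have ratio at most $3$, and sum \eqref{eq:cross} over them. This gives $-\Psi\ge u_0:=\theta(\ccC-\nu)/\nu$. Apply Theorem~\ref{thm:conc}(a) with $u=-\Psi$. Since $u^2/(40+30u)$ is increasing,
\[
\pr(G\ge0)\le\exp\{-\Lambda u_0^2/(40+30u_0)\}.
\]
The claim follows from $40+30u_0\le40\ccC/\nu$.

\paragraph{Comparison with $\ccW$.} Neither $\ccC$ nor $\ccW$ depends on $\sigma$, so we may choose $\nu$. Both choices below have $\theta\ge1/4$.

First take $\nu=\ccW+2\ell_s+1$. Theorem~\ref{thm:suff}(a) with $u=2$ gives $\pr(G>0)>1/2$. If $d=\ccC-\nu>0$, part (b) forces $d^2/(1+d)\le d^2\nu/(\nu+d)\le6400\log2$. So $d\le C$.

Next take $\nu=\ccC+2\ell_s+200$. Part (a) gives $\pr(G\le0)\le e^{-6.25}<1/500$. By Theorem~\ref{thm:nec}(b), $\nu\ge\ccW-16$. \qed

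\subsection{Proof of Proposition~\ref{prop:floor}}

\paragraph{Construction.} Fix an even $d$ such that $c'=c(d+1)/d<2$. Let $s\to\infty$ through odd integers, and put $a=\sqrt{c'\log s}$. Index the true features by a disjoint union $\cS=\{0\}\cup\cS^+\cup\cS^-$ with $|\cS^+|=|\cS^-|$. Let $J$ range over the sets consisting of $d/2$ elements of $\cS^+$ and $d/2$ elements of $\cS^-$. Choose $n$ so that $\R^n$ has an orthonormal basis consisting of
\[
e_j\ (j\in\cS),\qquad h_i\ (0\le i\le d),\qquad h_{J,i}\ (\text{all }J,\ 0\le i\le d).
\]
For parameters $\alpha,M>0$, define
\[
f_J=e_0+\sum_{j\in J}e_j,\qquad \gamma_J=a\sum_{j\in J\cap\cS^+}e_j-a\sum_{j\in J\cap\cS^-}e_j,\qquad q_J=\gamma_J+h_0+\alpha h_{J,0}.
\]
The true columns are the $e_j$, each with coefficient $M$. Each $J$ contributes a \emph{group} of $d+1$ spurious columns:
\[
x_{J,i}=h_i+\alpha h_{J,i}\quad(1\le i\le d),\qquad x_{J,0}=f_J-q_J/M+\sum_{i=1}^dx_{J,i}.
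\]
All columns are linearly independent, as one sees from the coordinates along $h_{J,0}$ and then along $h_{J,i}$. Let $\cD_J$ be obtained from $\cS$ by replacing $\{0\}\cup J$ with the group of $J$.

\paragraph{The other competitors are remote.} Let $\cD\in\ccA$ differ from every $\cD_J$, and let $J_1,\dots,J_l$ index the complete groups in $\cD$. We claim that some $j\in\cS\setminus\cD$ lies outside all the sets $\{0\}\cup J_i$. This is clear if $l=0$. If it failed for $l\ge1$, we would have $l(d+1)\le k_\cD\le1+ld$. That forces $l=1$ and $\cD=\cD_{J_1}$, which is excluded.

For each incomplete group $J$ whose column $x_{J,0}$ is in $\cD$, choose $i(J)\ge1$ such that $x_{J,i(J)}$ is not in $\cD$. Summing over these groups, put
\[
v=e_j-\alpha^{-1}\sum_J\ip{e_j}{x_{J,0}}\,h_{J,i(J)} .
\]
Then $v$ is orthogonal to every column in $\cD$, and $\ip{v}{\mu}=M$. For fixed $s$ and $\alpha$, the norm of $v$ stays bounded as $M\to\infty$. Hence $m_\cD\ge M^2/\norm{v}^2\to\infty$.

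\paragraph{The competitors $\cD_J$.} We have $\mu-q_J\in V_{\cD_J}$, so $r_{\cD_J}=(\Id-P_{\cD_J})q_J$. As $M\to\infty$, the space $V_{\cD_J}$ converges to the span of the retained true columns, $f_J$ and $x_{J,1},\dots,x_{J,d}$. This span is orthogonal to $q_J$, so $r_{\cD_J}\to q_J$.

Let $\Pi_J$ project onto the orthogonal complement of $f_J$ in $V_{\{0\}\cup J}$. Letting $M\to\infty$ and then $\alpha\to0$, the coefficients of the polynomial \eqref{eq:Z} for $\cD_J$ converge to those of
\[
Z_J^\infty(\xi)=\norm{\gamma_J+\Pi_J\xi}^2+1+2\ip{h_0}{\xi}-\sum_{i=1}^d\ip{h_i}{\xi}^2 .
\]
For each $s$, choose $\alpha$ small and then $M$ large, so that
\[
|Z_{\cD_J}(\xi)-Z_J^\infty(\xi)|\le(1+\norm{\xi}^2)/(sn)\quad\text{for all $J$ and $\xi$},
\]
and so that $m_\cD\ge s^2n$ for every other competitor. Then
\[
n\tau_*=\frac{da^2+1+o(1)}{d+1}\sim c\log s.
\]

\paragraph{The limit.} Fix $\sigma\ge1$. Since $\E\norm{\varepsilon}^2=n\sigma^2$, the approximation error at $\xi=\varepsilon$ tends to zero in probability. Also $2\norm{\varepsilon}<s\sqrt n$ with probability tending to one. On that event every remote competitor has $R_\cD>\norm{\varepsilon}^2\ge R_\cS$.

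Fix $\delta>0$, write $\varepsilon_j=\ip{\varepsilon}{e_j}$, and condition on $\varepsilon_0$. The indices $j\in\cS^\pm$ satisfy $|\varepsilon_j-\varepsilon_0\pm a|\le\delta$ independently, each with probability $s^{-c'/(2\sigma^2)+o(1)}$. Since $c'<2$, with probability tending to one each of $\cS^+$ and $\cS^-$ contains $d/2$ such indices. The corresponding $J$ has $\norm{\gamma_J+\Pi_J\varepsilon}^2\le d\delta^2$. Hence $\min_J\norm{\gamma_J+\Pi_J\varepsilon}^2\to0$ in probability, and
\[
\pr(G>0)\to\pr\Big(1+2\sigma\zeta_0>\sigma^2\sum_{i=1}^d\zeta_i^2\Big)\in(0,1),
\]
where the $\zeta_i$ are independent standard Gaussian variables. \qed

\section{Technical lemmas}\label{sec:tech}

\begin{lemma}[Known inequalities]\label{lem:known}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \textup{\citep[Theorems 5.5 and 5.6]{blm}.} If $f$ is $L$-Lipschitz, then $\E e^{\lambda(f(g)-\E f(g))}\le e^{\lambda^2L^2/2}$ for all $\lambda$, and $\pr\{\pm(f(g)-\E f(g))>Lu\}\le e^{-u^2/2}$ for $u\ge0$. Consequently, $N$ such functions satisfy $\E\max_if_i(g)\le\max_i\E f_i(g)+L\sqrt{2\log N}$.
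\item \textup{(Maurey--Pisier inequality; \citealp[Theorem 2.2]{pisier}).} If $f$ is locally Lipschitz and $f(g)$ is integrable, then $\E e^{f(g)-\E f(g)}\le\E\exp\{\pi^2\norm{\nabla f(g)}^2/8\}$.
\item \textup{(Talagrand's comparison inequality; \citealp{talagrand}; \citealp[Section 8.6]{vershynin}).} Let $K$ lie in the ball of radius $L$ and have $0$ in its closure. Under sub-Gaussian noise, for $u\ge0$,
\[
\pr\Big\{\sup_{t\in K}\ip{t}{\varepsilon}>C\sigma(w(K)+Lu)\Big\}\le2e^{-u^2/2}.
\]
\item \textup{(Hypercontractivity; \citealp[Theorem 5.10]{janson}).} A polynomial $Y$ of degree at most two in $g$ satisfies $\norm{Y}_{L^4}\le3\norm{Y}_{L^2}$. Consequently, if $\E Y=0$, then $\pr(Y\le0)\ge1/324$.
\end{enumerate}
\end{lemma}

For the consequence in (d), H\"older's inequality gives $\E|Y|\ge\norm{Y}_{L^2}^3/\norm{Y}_{L^4}^2\ge\norm{Y}_{L^2}/9$ when $Y\ne0$. On the other hand, $\E|Y|=2\E Y_-\le2\norm{Y}_{L^2}\pr(Y\le0)^{1/2}$.

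\begin{lemma}\label{lem:union}
For $\cI\subsetneq\cS$ write $k=s-|\cI|$. Let $A\ge0$ and $B,K>0$, and suppose that $\pr(Y_\cI>A\sqrt k+Bt)\le Ke^{-t^2/2}$ for all $\cI$ and $t\ge0$. Then $Y=\max_\cI Y_\cI/\sqrt k$ satisfies
\[
\pr\{Y>A+B(\sqrt{2\log s}+u)\}\le K(e-1)e^{-u^2/2}\qquad(u\ge0).
\]
If $K=1$, then $\E Y\le A+B(\sqrt{2\log s}+2)$.
\end{lemma}

\begin{proof}
Take $t=\sqrt k(\sqrt{2\log s}+u)$. By a union bound, the probability is at most
\[
K\sum_{k=1}^s\binom sk s^{-k}e^{-ku^2/2}\le K(e-1)e^{-u^2/2}.
\]
The bound on the mean follows from $1+(e-1)\int_1^\infty e^{-u^2/2}\,du<2$.
\end{proof}

\end{document}
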